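\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bu}{\bm{u}}
\newcommand{\one}{\bm{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Minimax estimation of critical values for simultaneous confidence bands of skewness and kurtosis of Gaussian data}
\author{Claude}
\date{Autonomous unpublished manuscript}
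\maketitle

\begin{abstract}
Simultaneous confidence bands for moment-based statistics are calibrated with a quantile of the maximum of a Gaussian limit process. We study how well a fixed quantile above the median can be estimated from $N$ Gaussian curves observed at $p$ points with unknown correlation. The error is the expected absolute difference between the nominal level and the level that the estimate attains for the limit process. For the standardized cumulant of order $r\ge3$ and large $p$, every estimator has worst-case error at least of order $\min\{1,(\log p)^{1-1/r}/\sqrt N\}$. Uniform consistency therefore requires $\log p=o(N^{3/4})$ for skewness and $\log p=o(N^{2/3})$ for kurtosis. Once $N$ exceeds a fixed power of $\log p$, the Gaussian multiplier bootstrap of the functional delta residuals of Telschow, Davenport and Schwartzman attains the lower bound up to a constant, uniformly over all correlation matrices, including singular ones. For the mean and the variance the corresponding rate is $\sqrt{\log p/N}$.
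\end{abstract}

\section{Introduction}

Simultaneous confidence bands (SCBs) have become a standard way to localize effects in functional data \cite{Degras,Chang,TS}. Their width is governed by a critical value, which is a quantile of the maximum of a Gaussian process with unknown correlation. For a non-linear parameter this correlation differs from that of the data. Telschow, Davenport and Schwartzman \cite{TDS} introduced functional delta residuals to recover it. They proved that, for each fixed distribution satisfying their assumptions, a multiplier bootstrap of these residuals estimates the critical value consistently.

Their result gives no rate and leaves open whether another method could do better. Rates can be extracted from Gaussian comparison inequalities. These were developed for arbitrary correlation in \cite{CCK15} and sharpened under eigenvalue conditions in \cite{CCK23}. Recent work obtains Gaussian approximations of nearly parametric order without such conditions \cite{LM,CCKK}. For $p$ locations, the comparison inequality of Lopes and Masini \cite{LM} bounds the error by a multiple of $d\log(2p)\log(1+1/d)$, where $d$ is a relative error of the estimated covariance. With $d$ of order $\sqrt{\log p/N}$ this gives $(\log p)^{3/2}/\sqrt N$, up to a further logarithm. Lower bounds over all estimators have been proved for the distribution function of a maximum of sums \cite{Edge} and, using equicorrelated blocks, for Gaussian tail probabilities in relative error \cite{Cramer}. We know of no result showing how the attainable accuracy depends on the statistic.

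Our motivation is the test of Gaussianity proposed in \cite{TDS}, which uses SCBs for skewness and kurtosis. If the data are Gaussian with correlation $\rho$, the two limit processes have correlations $\rho^3$ and $\rho^4$. These can be estimated as accurately as $\rho$ itself, so one might expect their critical values to be no harder to estimate than that of the mean. One might also suspect that the delta residuals, which are heavy-tailed polynomials of the data, give a suboptimal rate. We show that both guesses are wrong.

We consider Gaussian data on $p$ points and a fixed level $1-\alpha>1/2$. An estimated critical value is judged by the level it attains for the limit process. Theorem \ref{thm:lower} shows that for large $p$ no estimator has worst-case error of smaller order than the minimum of $1$ and
\[
\frac{(\log p)^{1/2}}{\sqrt N}\ \text{(mean, variance)},\qquad
\frac{(\log p)^{2/3}}{\sqrt N}\ \text{(skewness)},\qquad
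\frac{(\log p)^{3/4}}{\sqrt N}\ \text{(kurtosis)}.
\]
For the standardized cumulant of order $r$ the exponent is $1-1/r$. Theorem \ref{thm:upper} shows that the bootstrap of \cite{TDS} attains these rates, with no condition on $\rho$, when $N$ is at least a fixed power of $\log p$. Its proof gives a linear expansion of the bootstrap distribution function with a remainder that is free of eigenvalue conditions (Proposition \ref{prop:linear}), and a sharp bound on the variance of the linear term (Proposition \ref{prop:variance}).

Several ideas are borrowed. The example behind Theorem \ref{thm:lower} is Derrida's two-level random energy model \cite{Derrida} with an added common factor. The exponent in Proposition \ref{prop:variance} comes from interpolating between Nazarov's bound on Gaussian perimeter \cite{Nazarov} and a weighted form of Ball's bound \cite{Ball}. We derive the latter from the infinitesimal form of Ehrhard's inequality, for which see \cite{KM}. Controlling the width of a set of near-maximizers by an independent copy of the process is a device from \cite{DEZ}.

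Section \ref{sec:lower} introduces the setting and proves the lower bound. Section \ref{sec:upper} analyzes the bootstrap, and Section \ref{sec:disc} discusses what remains open. The classical inequalities (T1)--(T5) used in the proofs are stated in Appendix \ref{app}.

\section{Critical Values of Moment-based Statistics}\label{sec:lower}

Throughout, $r\ge1$ and $\alpha\in(0,1/2)$ are fixed. Positive constants $c,C$ depend only on $r$ and $\alpha$ and may change from line to line. The domain $S$ has $p\ge2$ points, and
\[
L=\log p,\qquad \beta_r=\max\{1/2,\,1-1/r\},\qquad \alpha_0=\min\{\alpha,\,1/2-\alpha\}/4 .
\]
In any Euclidean space, $g$ is a standard Gaussian vector with density $\varphi$. We write $\Phi$ for the standard normal distribution function, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_q$ for the $L^q$-norm of a random variable. The Hermite polynomials $\cH_k$ are orthonormal under $N(0,1)$. For a covariance matrix $\Sigma$ on $S$ with positive diagonal, let
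\[
F_\Sigma(w)=\Prb\Big(\max_{s\in S}|G_s|/\sqrt{\Sigma_{ss}}\le w\Big),\qquad G\sim N(0,\Sigma).
\]
This is continuous in $(\Sigma,w)$ and strictly increasing in $w>0$.

Let $X_1,\dots,X_N$ be independent copies of a Gaussian process $X=\mu+\sigma Z$ on $S$, where $\sigma>0$ and $Z$ is centered with unit variance and correlation $\rho$. The \emph{parameter of order $r$} is the pointwise mean if $r=1$, the variance if $r=2$, and the $r$-th cumulant divided by $\sigma^r$ if $r\ge3$. Orders $3$ and $4$ are skewness and excess kurtosis. Each parameter is a smooth function $H$ of the first $r$ moments. With $\hat{\bm\mu}_N(s)$ the vector of sample moments, the delta residuals of \cite{TDS} are
\[
\dd H_{\hat{\bm\mu}_N(s)}\big((X_n(s),\dots,X_n^r(s))^T-\hat{\bm\mu}_N(s)\big),\qquad n=1,\dots,N.
\]
These are the values of the influence function at the empirical distribution. At $N(0,1)$ the cumulant generating function has influence function $e^{tz-t^2/2}-1$, so that of the $r$-th cumulant is $\sqrt{r!}\,\cH_r(z)$. By affine equivariance, the delta residuals at $s$ are therefore a common positive multiple of
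\begin{equation}\label{eq:resid}
\hat\psi_n(s)=\psi_n(s)+\sum_{k=0}^{r-1}\pi_k\big(\bar\cH(s)\big)\cH_k(Z_n(s)),\qquad \psi_n(s)=\cH_r(Z_n(s)).
\end{equation}
Here $\bar\cH(s)$ is the vector of sample means of $\cH_k(Z_n(s))$, $1\le k\le r$. The functions $\pi_k$ depend only on $r$, are smooth near $0$, and vanish at $0$.

The vector $\psi=(\cH_r(Z(s)))_{s\in S}$ has covariance $K=(\rho(s,t)^r)_{s,t\in S}$. Thus the critical value of the SCB is $q_\alpha=F^{-1}(1-\alpha)$, where $F=F_K$. The Gaussian multiplier bootstrap of the standardized delta residuals estimates it by
\begin{equation}\label{eq:boot}
\hat q^*=F_{\hat\Sigma}^{-1}(1-\alpha),\qquad \hat\Sigma=\frac1N\sum_{n=1}^N\hat\psi_n\hat\psi_n^T .
\end{equation}
For $N>r$ the diagonal of $\hat\Sigma$ is almost surely positive, because \eqref{eq:resid} has degree $r$ in $Z_n(s)$.

\begin{definition}
The \emph{calibration risk} of an estimator $\hat q=\hat q(X_1,\dots,X_N)$ is
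\[
\mathcal R_{N,p}(\hat q)=\sup_{\mu,\sigma,\rho}\ \E\big|F(\hat q)-(1-\alpha)\big| .
\]
\end{definition}

A heuristic explains the role of $r$. Suppose that a fraction $a$ of the variance of $X$ is due to a factor common to all locations. This factor has variance only $a^r$ in the limit process. As long as $a^r\le1/L$, the maximum can therefore be concentrated on the scale $L^{-1/2}$. Nevertheless, the standardization lets $a$ rescale all increments, which moves the maximum by about $a\sqrt L$. Each curve contains one copy of the factor, so $a$ is uncertain by $a/\sqrt N$. The level is then uncertain by $aL/\sqrt N$, and we may take $a\approx L^{-1/r}$.

\begin{theorem}\label{thm:lower}
There are $c,p_0>0$, depending only on $r$ and $\alpha$, such that for all $p\ge p_0$, all $N\ge1$ and every estimator $\hat q$,
\[
\mathcal R_{N,p}(\hat q)\ge c\,\min\Big\{1,\ \frac{(\log p)^{\beta_r}}{\sqrt N}\Big\}.
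\]
This remains true if $\mu=0$ is known.
\end{theorem}

\begin{proof}
Let $k=\lfloor p^{\epsilon_0}\rfloor$ and $n=\lfloor\sqrt p\rfloor$, with $\epsilon_0\in(0,1/2)$ chosen below. Label $kn$ points of $S$ by $(j,l)$, $j\le k$, $l\le n$. Using independent standard normal variables, define
\[
X(j,l)=\sqrt{\tau(a)}\,\xi+\xi_j+\xi_{jl},\qquad \tau(a)=2a/(1-a),
\]
and let $X$ repeat $X(1,1)$ at the other points. Distinct labeled points have correlation $(1+a)/2$ if they share $j$, and $a$ otherwise. Hence $F$ is the distribution function of
\[
M=\max_{j,l}|\lambda_0\xi+\lambda_1\xi_j+\lambda_2\xi_{jl}|,\qquad
\lambda_0^2=a^r,\quad \lambda_1^2=\big(\tfrac{1+a}2\big)^r-a^r,\quad \lambda_2^2=1-\big(\tfrac{1+a}2\big)^r .
\]
Put $(a_0,v)=(1/4,1)$ if $r=1$, and $(a_0,v)=(L^{-1/r}/4,L^{-1/2})$ if $r\ge2$. In both cases $a_0\sqrt L=vL^{\beta_r}/4$. We consider $a\in[a_0,2a_0]$ and write $q(a)$ for the critical value.

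\emph{Concentration.} Let $(j^*,l^*)$ be the maximizer. Then $|\partial M/\partial\xi_j|\le1\{j^*=j\}$ and $|\partial M/\partial\xi_{jl}|\le1\{(j^*,l^*)=(j,l)\}$. The maximizer is uniformly distributed, so (T2) gives
\[
\var M\le C(a^r+1/\log k)\le Cv^2 .
\]
Thus $q(a)$ and $q'=F^{-1}(1-\alpha/2)$ lie within $Cv$ of $\E M$, and the chord of $F$ over $[q(a),q']$ has slope at least $c/v$. By (T1), $F$ is concave above its median. So the chord from $q(a)$ to any point between the median and $q'$ has slope at least $c/v$ as well. By monotonicity,
\begin{equation}\label{eq:slope}
|F(w)-(1-\alpha)|\ge c\min\{1,|w-q(a)|/v\}\qquad\text{for all }w .
\end{equation}

\emph{Drift.} Let $m_0,m_1,m_2$ be the expectations of $\xi,\xi_{j^*},\xi_{j^*l^*}$, each multiplied by the sign of the process at the maximizer. Then $\E M=\sum\lambda_im_i$ and $\frac{\dd}{\dd a}\E M=\sum\lambda_i'm_i$. Clearly $|m_0|\le1$ and $|m_1|\le\sqrt{2\log 2k}$. Let $M_0=\max_j|\lambda_0\xi+\lambda_1\xi_j|$. Choosing first the $j$ that attains $M_0$ and then the best $l$ shows that
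\[
\E M_0+\lambda_2\,\E\max_l\xi_{1l}\le\E M\le\E M_0+\lambda_2m_2 .
\]
Hence $m_2\ge c\sqrt L$. On $[a_0,2a_0]$ we have $|\lambda_0'|+|\lambda_1'|\le C$ and $\lambda_2'\le-c$. These constants do not depend on $\epsilon_0$. For $\epsilon_0$ small and $p_0$ large it follows that $\frac{\dd}{\dd a}\E M\le-c\sqrt L$. Enlarging $p_0$ if necessary,
\[
q(a_0)-q(2a_0)\ge c\,a_0\sqrt L-Cv\ge c\,vL^{\beta_r}.
\]

\emph{Testing.} Split $[a_0,2a_0]$ into $4\lceil\sqrt N\rceil$ equal intervals. One of them, $[a,a']$, satisfies $q(a)-q(a')\ge c\,vL^{\beta_r}/\sqrt N$. Since $(\log\tau)'\le2/a_0$, we have $x:=\log(\tau(a')/\tau(a))\le1/(2\sqrt N)$. Even if the three summands of $X$ are observed separately, the Kullback--Leibler divergence between the two samples is only $N(e^{-x}-1+x)/2\le1/16$. By Pinsker's inequality their total variation distance is below $1/2$. Thus, under one of the two laws, $\hat q$ misses the critical value by at least $(q(a)-q(a'))/2$ with probability at least $1/4$. Now apply \eqref{eq:slope}.
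\end{proof}

\begin{remark}
For $r\ge2$, the risk can tend to zero only if $\log p=o(N^{r/(2r-2)})$. In contrast, all entries of $K$ can be estimated uniformly consistently when $\log p=o(N)$. For skewness and kurtosis there is thus a range of $p$ in which the correlation of the limit process can be learned but its critical value cannot. The case $r=1$ of the theorem also applies to Cohen's $d$, whose limit process has correlation $\rho$ when $\mu=0$.
\end{remark}

\section{The Multiplier Bootstrap of Delta Residuals}\label{sec:upper}

We now show that \eqref{eq:boot} attains the lower bound. Until Section \ref{sec:scb} we assume that $\rho$, and hence $K$, is nonsingular. No constant will depend on its eigenvalues.

\subsection{Gaussian Measure of Boxes}

Let $y_s$, $s\in S$, be linearly independent unit vectors in a Euclidean space. Let $I$ consist of the $2p$ symbols $\pm s$, and put $y_{-s}=-y_s$ and $\varrho_{ij}=\ip{y_i}{y_j}$. For $\bu\in(0,\infty)^I$ define
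\[
B(\bu)=\{x:\ip{x}{y_i}\le u_i\text{ for all }i\in I\},\qquad \Lambda(\bu)=\Prb(g\in B(\bu)).
\]
The function $\Lambda$ is smooth. Let $B_i$ be the facet on which constraint $i$ is an equality, and let $B_{ij}=B_i\cap B_j$. Integrating with respect to Lebesgue measure on these faces, set
\begin{equation}\label{eq:faces}
f_i=\partial_i\Lambda=\int_{B_i}\varphi,\qquad
t_{ij}=(1-\varrho_{ij})\,\partial_i\partial_j\Lambda=\sqrt{\frac{1-\varrho_{ij}}{1+\varrho_{ij}}}\int_{B_{ij}}\varphi\quad(i\ne j),
\end{equation}
with $t_{i,-i}=0$. Write $f=\sum_if_i$ and $T=\sum_{i\ne j}t_{ij}$. Conditioning on $\ip{g}{y_i}=u_i$ gives $\partial_if_i=-u_if_i-\sum_{j\neq i}\varrho_{ij}\partial_i\partial_j\Lambda$. Hence the second derivative in a direction $h\in\R^I$ is
\begin{equation}\label{eq:hess}
\partial_h^2\Lambda=-\sum_iu_if_ih_i^2+\sum_{i\ne j}t_{ij}\Big(h_i^2-\frac{(h_i-h_j)^2}{|y_i-y_j|^2}\Big).
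\end{equation}

The direction $h_i=\ip{v}{y_i}$ translates $B(\bu)$ by $v$. In that case $\partial_h^2\Lambda=-v^TDv$, where
\begin{equation}\label{eq:D}
D=\int_{B(\bu)}(\Id-xx^T)\varphi(x)\,\dd x=\sum_i\int_{B_i}y_ix^T\varphi(x)\,\dd x
\end{equation}
by the divergence theorem. For symmetric $R$ we have $\var(g^TRg)=2\|R\|_F^2$, so the Cauchy--Schwarz inequality gives $\|D\|_F\le1$. If $\bu=w\one$, then $\tr D=wf$. In this case also $D\succeq0$, because the measure of the translate is even and, by (T4), log-concave in $v$.

\begin{lemma}\label{lem:box}
Let $\bar u=\max_iu_i$.
\begin{enumerate}
\item[(a)] If $\chi\ge0$ is $m$-Lipschitz, then $\sum_i\int_{B_i}\chi\varphi\le e(1+\bar u)(\E\chi(g)+m)$. In particular $f\le e(1+\bar u)$.
\item[(b)] If $b$ is the barycenter of a face $E$ under the weight $\varphi$, then $\int_E\varphi\le e^{-|b|^2/2}$.
\item[(c)] If $\Lambda(\bu)\ge1/2$, then $T\le\bar uf$.
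\item[(d)] If $\Lambda(\bu)\ge1/2+\alpha_0$ and $R\succeq0$, then $\sum_if_i\ip{y_i}{Ry_i}^{1/2}\le C\|R\|_F^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Proof of (a):} We use Nazarov's argument \cite{Nazarov}. The prisms $\{x+\lambda y_i:x\in B_i,\ 0<\lambda<1/(1+\bar u)\}$ are disjoint up to null sets, since $x$ is the point of $B(\bu)$ nearest to $x+\lambda y_i$. On them, $\varphi(x+\lambda y_i)\ge\varphi(x)/e$ and $\chi(x+\lambda y_i)+m\ge\chi(x)$. Integrate $(\chi+m)\varphi$ over the prisms.

\emph{Proof of (b):} The integral of $\varphi$ over any affine subspace is at most $1$. So Jensen's inequality gives $e^{|b|^2}\int_E\varphi\le\int_Ee^{\ip bx}\varphi(x)\,\dd x\le e^{|b|^2/2}$.

\emph{Proof of (c):} By (T1), $z=\Phi^{-1}(\Lambda)$ is concave in $\bu$. Hence
\begin{equation}\label{eq:ehr}
\partial_h^2\Lambda\le-\frac{z}{\varphi(z)}(\partial_h\Lambda)^2 .
\end{equation}
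Here $z\ge0$. Take $h=\one$ and use \eqref{eq:hess}.

\emph{Proof of (d):} Write $R=\sum_mv_mv_m^T$, $h_i^m=\ip{v_m}{y_i}$ and $h_i=\ip{y_i}{Ry_i}^{1/2}$. Then $\sum_m(h_i^m)^2=h_i^2$ and $\sum_m(h_i^m-h_j^m)^2\ge(h_i-h_j)^2$. By \eqref{eq:hess} and \eqref{eq:ehr},
\[
\|R\|_F\ge\tr(DR)=-\sum_m\partial_{h^m}^2\Lambda\ge-\partial_h^2\Lambda\ge c\Big(\sum_if_ih_i\Big)^2.\qedhere
\]
\end{proof}

Call $\Sigma'$ \emph{$\eta$-close} to $\Sigma$ if $|a^T(\Sigma'-\Sigma)a|\le\eta\,a^T\Sigma a$ for all $a\in\R^S$ with at most two nonzero entries. The next lemma is a variant, above the median, of the comparison inequality in \cite{LM}.

\begin{lemma}\label{lem:lip}
If $\Sigma'$ is $\eta$-close to $\Sigma$, $\eta\le1/2$ and $F_\Sigma(w)\ge1/2+\alpha_0$, then $|F_{\Sigma'}(w)-F_\Sigma(w)|\le Cw^2\eta$.
\end{lemma}

\begin{proof}
Necessarily $w>1/2$, and we may assume that $w^2\eta$ is small. Let $\varrho,\varrho'$ be corresponding entries of the two correlation matrices. Comparing entries and $2\times2$ determinants gives $|\varrho'-\varrho|\le C\eta$ and $|\varrho'^2-\varrho^2|\le C\eta(1-\varrho^2)$. Hence $|\varrho'-\varrho|\le C\eta(1-|\varrho|)$. This inequality survives mixing both correlation matrices with a small multiple of the identity, so we may take them nonsingular.

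Along the segment joining them, Plackett's identity \cite{Plackett} expresses the derivative of $\Lambda(w\one)$ as $\frac12\sum_{i\ne j}(\varrho'_{ij}-\varrho_{ij})\partial_i\partial_j\Lambda$. Its modulus is at most $C\eta T$. By Lemma \ref{lem:box}(a,c) this is at most $Cw^2\eta$ while $\Lambda\ge1/2$. As $w^2\eta$ is small, $\Lambda$ stays above $1/2$ on the whole segment.
\end{proof}

For nonsingular $\Sigma$, choose the $y_s$ so that their Gram matrix is the correlation matrix of $\Sigma$. Define a linear functional on symmetric matrices by
\begin{equation}\label{eq:dF}
\dd F_{\Sigma,w}(\zeta\zeta^T)=\frac12\Big(w\sum_if_ih_i^2+\partial_h^2\Lambda\Big)\Big|_{\bu=w\one},\qquad h_{\pm s}=\pm\zeta_s/\sqrt{\Sigma_{ss}} .
\end{equation}
It will play the role of the derivative of $\Sigma\mapsto F_\Sigma(w)$.

\subsection{The Variance of the Linear Term}

In this subsection $\bu=w\one$, where $F(w)\ge1/2+\alpha_0$ and $w\le C\sqrt L$. Thus $f\le C\sqrt L$. Write $Z(s)=\ip z{e_s}$ with unit vectors $e_s\in\R^p$ and $z$ standard Gaussian. We take $y_s=e_s^{\otimes r}\in(\R^p)^{\otimes r}$ and put $e_{-s}=e_s$.

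For every $p\times p$ matrix $Q$,
\begin{equation}\label{eq:interp}
\sum_if_i\,|e_i^TQe_i|\le CL^{\beta_r-1/2}\|Q\|_F .
\end{equation}
It suffices to check this for $Q\succeq0$ with $\|Q\|_F=1$. Lemma \ref{lem:box}(d) with $R=Q^{\otimes r}$ gives $\sum_if_i(e_i^TQe_i)^{r/2}\le C$. For $r=1$ the claim follows from $e_i^TQe_i\le1$. For $r\ge2$, H\"older's inequality bounds the left side of \eqref{eq:interp} by $Cf^{1-2/r}$.

The next lemma allows us to transfer this bound to $D$.

\begin{lemma}\label{lem:proj}
Let $r\ge2$, let $\Pi$ be an orthogonal projection of rank $k$ on $\R^p$, and let $R=\Pi\otimes\Id^{\otimes(r-1)}$. Then
\[
\tr(DR)\le C\Big(\sqrt L\sum_if_i|\Pi e_i|^2+\sqrt L+k\Big).
\]
\end{lemma}

\begin{proof}
The processes $Y_i=\ip g{Ry_i}$ and $V_i=\ip g{(\Id-R)y_i}$ are independent. By \eqref{eq:D}, $\tr(DR)=\sum_i\int_{B_i}Y_i\varphi$. For $a>0$ such that $I_a=\{i:|\Pi e_i|^2\le a\}$ is nonempty, put
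\[
\chi_a=\max_{I_a}(V+2Y)-\max_{I_a}(V+Y).
\]
This is a $3$-Lipschitz function of $g$. If $i\in I_a$, then $Y_i\le\chi_a$ on $B_i$, since $i$ maximizes $V+Y$ there.

\emph{Step 1.} We show that every nonempty $J\subset I_a$ satisfies
\begin{equation}\label{eq:width}
\E\max_JY\le C_1\sqrt a\,\big(\sqrt k+\E\max_JV\big).
\end{equation}
We have $Y_i\le\sqrt a\,|\Xi e_i^{\otimes(r-1)}|$ for a standard Gaussian matrix $\Xi$ with $k$ rows. Let $v_i=(\Id-\Pi)e_i$. By the Gordon and Sudakov--Fernique inequalities (T3),
\[
\E\max_J|\Xi e_i^{\otimes(r-1)}|\le\sqrt k+\sqrt{r-1}\,\E\max_J\ip z{e_i}\le C\big(\sqrt k+\E\max_J|\ip z{v_i}|\big).
\]
Moreover, $\big||\ip z{v_i}|-|\ip z{v_j}|\big|\le\min_\pm|\ip z{v_i\pm v_j}|$, while
\[
\|V_i-V_j\|_2^2\ge|v_i|^2+|v_j|^2-2|\ip{v_i}{v_j}|=\min_\pm|v_i\pm v_j|^2 .
\]
Talagrand's comparison theorem (T3) gives $\E\max_J|\ip z{v_i}|\le1+C\,\E\max_JV$. This proves \eqref{eq:width}, the case $k=0$ being trivial.

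\emph{Step 2.} We bound $\E\chi_a$. Condition on $V$ and write $\E'$ for conditional expectation. Let $V'$ be an independent copy of $V$, let $\lambda=8C_1\sqrt a$, and for integers $n\ge1$ set
\[
\Delta=\E'\max_{I_a}(V+\lambda V')-\max_{I_a}V,\qquad J_n=\{i\in I_a:V_i\ge\max_{I_a}V-n\}.
\]
Then $\E\Delta=(\sqrt{1+\lambda^2}-1)\,\E\max_{I_a}V\le Ca\sqrt L$ and $\lambda\,\E'\max_{J_n}V'\le\Delta+n$. By \eqref{eq:width},
\[
2\,\E'\max_{J_n}Y\le2C_1\sqrt{ak}+(\Delta+n)/4 .
\]
Considering for each $i$ the first $J_n$ that contains it, we obtain
\begin{align*}
\max_{I_a}(V+2Y)-\max_{I_a}V&\le\sup_n\big(2\max_{J_n}Y-n+1\big)\\
&\le2C_1\sqrt{ak}+\frac\Delta4+1+\sup_n\Big(2\max_{J_n}Y-2\,\E'\max_{J_n}Y-\frac{3n}4\Big)_+ .
\end{align*}
Bound the last supremum by a sum. By Gaussian concentration (T2) its expectation is at most $C$. Jensen's inequality gives $\E\max_{I_a}(V+Y)\ge\E\max_{I_a}V$. Hence $\E\chi_a\le C(a\sqrt L+\sqrt{ak}+1)$.

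\emph{Step 3.} For $a_n=n/\sqrt L$ this yields $\E\chi_{a_n}\le C(n+k/\sqrt L)$. Let $\chi=\sup_n(\chi_{a_n}-\E\chi_{a_n}-n)_+$, the supremum being over $n\ge1$ with $I_{a_n}\ne\emptyset$. It is $3$-Lipschitz, and $\E\chi\le C$ by (T2). Taking $n=\lfloor\sqrt L|\Pi e_i|^2\rfloor+1$ shows that
\[
Y_i\le\chi+C\big(\sqrt L\,|\Pi e_i|^2+1+k/\sqrt L\big)\qquad\text{on }B_i .
\]
Integrate, sum over $i$, and apply Lemma \ref{lem:box}(a).
\end{proof}

\begin{proposition}\label{prop:variance}
If $F(w)\ge1/2+\alpha_0$ and $w\le C\sqrt L$, then $\|\dd F_{K,w}(\psi\psi^T-K)\|_2\le CL^{\beta_r}$.
\end{proposition}

\begin{proof}
Let $\Theta$ be the $r$-th Wick power of $z$ divided by $\sqrt{r!}$, so that $\psi(s)=\ip\Theta{y_s}$. With $A=\sum_if_iy_iy_i^T$, definition \eqref{eq:dF} reads
\[
\dd F_{K,w}(\psi\psi^T)=\tfrac12\,\Theta^T(wA-D)\Theta .
\]
Let $M$ be $A$ or $D$. It is positive semidefinite and its range consists of symmetric tensors. Let $M_j$ be its partial trace over the last $r-j$ tensor factors. The product formula (T5), applied to a spectral decomposition of $M$, gives $\var(\Theta^TM\Theta)\le C\sum_{j=1}^r\|M_j\|_F^2$. Furthermore, $\|M_j\|_F$ is the supremum of $\tr(M(Q\otimes\Id))$ over all $Q\succeq0$ on $(\R^p)^{\otimes j}$ with $\|Q\|_F\le1$. Fix such a $Q$.

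\emph{The terms $A_j$.} We have $\|A_j\|_F^2=\sum_{i,i'}f_if_{i'}\ip{e_i}{e_{i'}}^{2j}\le\|A_1\|_F^2$. So $w\|A_j\|_F\le CL^{\beta_r}$ by \eqref{eq:interp}.

\emph{The terms $D_j$, $j\ge2$.} Let $b_i$ be the barycenter of $B_i$. By Lemma \ref{lem:box}(b), $|b_i|^2\le2\log(1/f_i)$. Treating the facets with $f_i\le p^{-2}$ separately, \eqref{eq:D} gives
\[
\tr(D(Q\otimes\Id))\le\sum_if_i|b_i|\,|Qe_i^{\otimes j}|\le C+2\sqrt L\sum_if_i|Qe_i^{\otimes j}| .
\]
View $Q$ as a tensor of order $2j$. Keep two of its input slots, and contract the other $2j-2$ slots with a standard Gaussian tensor. The result is a random $p\times p$ matrix $Q'$ with $\E\|Q'\|_F\le1$. Contraction with a unit vector does not increase norms, so the standard deviation of $e_i^TQ'e_i$ is at least $|Qe_i^{\otimes j}|$. Thus $|Qe_i^{\otimes j}|\le2\,\E|e_i^TQ'e_i|$, and \eqref{eq:interp} gives $\|D_j\|_F\le CL^{\beta_r}$.

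\emph{The term $D_1$.} If $r=1$, then $\|D_1\|_F=\|D\|_F\le1$. Otherwise write $Q=\int_0^1\Pi_\tau\,\dd\tau$, where $\Pi_\tau$ projects onto the eigenspaces with eigenvalue above $\tau$. Its rank is at most $\tau^{-2}$. The range $\tau\le L^{-1/2}$ contributes at most $L^{-1/2}\tr D\le C\sqrt L$. On the remaining range we use Lemma \ref{lem:proj} and then \eqref{eq:interp}:
\[
\tr(D(Q\otimes\Id))\le C\Big(\sqrt L\sum_if_i\,e_i^TQe_i+\sqrt L+\int_{L^{-1/2}}^\infty\frac{\dd\tau}{\tau^2}\Big)\le CL^{\beta_r}.\qedhere
\]
\end{proof}

\subsection{A Linear Expansion of the Bootstrap Distribution}\label{sec:lin}

Put $\ell=\log(pN)$. We write $a\lesssim b$ if $a\le C\ell^Cb$, and $a=\tilde O(b)$ if $|a|\lesssim b$. In this subsection we assume $N\ge\ell^{C_2}$, where $C_2$ is so large that each of the finitely many quantities $\tilde O(N^{-c})$ below is as small as required. \emph{With high probability} means outside an event of probability at most $C(pN)^{-20}$. By hypercontractivity (T5) with $q$ of order $\ell$, we have the following fact:
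\begin{equation}\label{eq:poly}
\begin{gathered}
\text{any $(pN)^C$ polynomials $P$ of bounded degree in Gaussian variables}\\
\text{all satisfy $|P|\lesssim\|P\|_2$, with high probability.}
\end{gathered}
\end{equation}

Fix $u$ with $|F(u)-(1-\alpha)|<\alpha_0$. A union bound gives $u\le C\sqrt L$. By Lemma \ref{lem:box}(a), there is $\kappa=c/\sqrt L$ such that $F\ge1/2+2\alpha_0$ on $U=[u-3\kappa,u+3\kappa]$. Set
\[
\theta=N^{-1/10},\qquad\delta=N^{-3/10},\qquad\eta=\ell^{C_3}N^{-1/2},
\]
with $C_3$ a large constant chosen before $C_2$. Call $\Sigma$ \emph{admissible} if $\Sigma\succeq\theta K$ and $\Sigma$ is $\eta$-close to $K$. For such $\Sigma$, Lemma \ref{lem:lip} gives $F_\Sigma\ge1/2+\alpha_0$ on $U$. Hence by Lemma \ref{lem:box},
\begin{equation}\label{eq:mass}
f+T\le CL\qquad\text{for all }\bu\in U^I .
\end{equation}
Let $\bar F_\Sigma$ and $\dd\bar F_\Sigma$ be the averages of $F_\Sigma(w)$ and $\dd F_{\Sigma,w}$ over $|w-u|\le\delta$. Since $F_\Sigma''=T-wf$, admissible matrices satisfy
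\begin{equation}\label{eq:smooth}
|\bar F_\Sigma-F_\Sigma(u)|\lesssim\delta^2 .
\end{equation}

The main step is to add a single observation. A Taylor expansion would involve faces of codimension three and four, which are hard to control when $K$ is nearly singular. We avoid them as follows. Log-concavity limits how much each term in \eqref{eq:faces} can grow, and the sum of these terms is nearly conserved. So they cannot shrink much either.

\begin{lemma}\label{lem:step}
Let $\Sigma$ be admissible and nonrandom, let $\Gamma$ be $K$ or $\psi\psi^T$, and let $N^{-1}\le\epsilon\le N^{-1/3}$. Then
\[
\big\|\bar F_{\Sigma+\epsilon\Gamma}-\bar F_\Sigma-\epsilon\,\dd\bar F_\Sigma(\Gamma)\big\|_2\lesssim\frac{\epsilon^2}{\theta\delta}.
\]
\end{lemma}

\begin{proof}
Let $y_s$ be column $s$ of $\Sigma^{1/2}$ divided by $\sqrt{\Sigma_{ss}}$. If $\Gamma=K$, let $\zeta\sim N(0,K)$. Otherwise let $\zeta$ be $\psi$ times an independent standard normal variable. In both cases $\zeta$ has covariance $K$ and is $N(0,\Gamma)$ given $\Gamma$. Put
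\[
v=\Sigma^{-1/2}\zeta,\qquad h_i=\ip v{y_i},\qquad k_i=\tfrac12\E[h_i^2\mid\Gamma].
\]
By \eqref{eq:poly} and admissibility, with high probability $|h_i|+|k_i|\lesssim1$ and $|h_i-h_j|+|k_i-k_j|\lesssim|y_i-y_j|$ for all $i,j$. For $k$ we used the triangle inequality for the conditional $L^2$-norm. On this event \eqref{eq:hess} and \eqref{eq:mass} give
\begin{equation}\label{eq:second}
|\partial_h^2\Lambda|+|\partial_k^2\Lambda|\lesssim1\qquad\text{on }U^I,
\end{equation}
and all threshold vectors used below lie in $U^I$.

\emph{Step 1: stability of the faces.} Let $a$ range over the nonzero functions among the $f_i$ and $t_{ij}$. Write $a(\lambda)=a(w\one+\lambda h)$, suppressing $w$. We claim that with high probability, for all $|\lambda|\le\sqrt\epsilon$,
\begin{align}
\sum_a\int_{u-\kappa}^{u+\kappa}|a(\lambda)+a(-\lambda)-2a(0)|\,\dd w&\lesssim\epsilon/\theta,\label{eq:tv2}\\
\sum_a\int_{u-\kappa}^{u+\kappa}|a(\lambda)-a(0)|\,\dd w&\lesssim\sqrt{\epsilon/\theta}.\label{eq:tv1}
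\end{align}

Let $b=b_a(w)$ be the barycenter of the face of $B(w\one)$ that belongs to $a$. Then $a(0)\le Ce^{-|b|^2/4}$. For $f_i$ this is Lemma \ref{lem:box}(b). For $t_{ij}$ we use in addition that $1<2w=\ip b{y_i+y_j}\le|b|\sqrt{2(1+\varrho_{ij})}$. Separating the faces with $|b|^2\le40\ell$ from the at most $4p^2$ others and using \eqref{eq:mass}, we get
\begin{equation}\label{eq:bary}
\sum_aa(0)(1+|b|^2)e^{|b|/\sqrt\ell}\lesssim1 .
\end{equation}

Since $\Sigma\succeq\theta K$, we have $\|\ip bv\|_2\le|b|/\sqrt\theta$. We apply (T5), Fubini's theorem and Markov's inequality. With high probability, $|\ip bv|\lesssim|b|/\sqrt\theta$ for all $a$ and all $w\in U$ outside a set of length $1/N$. That set contributes $\tilde O(1/N)$ to the integrals below, by \eqref{eq:mass}.

The direction $\lambda h$ translates each face by $\lambda v$. By (T4), $a(\lambda)$ is log-concave, so $a(\lambda)\le a(0)e^{-x}$ with $x=\lambda\ip bv$. Consequently
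\[
a(\lambda)+a(-\lambda)-2a(0)\le a(0)x^2e^{|x|},\qquad a(\pm\lambda)-a(0)\le a(0)|x|e^{|x|}.
\]
Outside the exceptional set, $|x|\lesssim\sqrt{\epsilon/\theta}\,|b|$, and in particular $|x|\le|b|/\sqrt\ell$. By \eqref{eq:bary}, both \eqref{eq:tv2} and \eqref{eq:tv1} hold with positive parts in place of absolute values, even over $|w-u|\le2\kappa$.

For the negative parts, choose a smooth $\omega$ with $1\{|w-u|\le\kappa\}\le\omega\le1\{|w-u|\le2\kappa\}$ and $|\omega'|+|\omega''|\lesssim1$. Regard $\Lambda=\Lambda(w\one+\lambda h)$ as a function of $(w,\lambda)$. Formula \eqref{eq:hess} in the direction $\one$ gives $f+T=\partial_w^2\Lambda+(1+w)\partial_w\Lambda+\lambda\partial_\lambda\Lambda$. Therefore
\[
\int\omega\sum_aa(\lambda)\,\dd w=\int\big(\omega''-((1+w)\omega)'\big)\Lambda\,\dd w+\lambda\int\omega\,\partial_\lambda\Lambda\,\dd w .
\]
By \eqref{eq:second}, the symmetric second difference of the right side in $\lambda$ is $\tilde O(\lambda^2)$. So the $\omega$-weighted negative parts of $a(\lambda)+a(-\lambda)-2a(0)$ exceed the positive parts by at most $\tilde O(\epsilon)$ in total. This proves \eqref{eq:tv2}. Then \eqref{eq:tv1} follows from
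\[
a(0)-a(\lambda)\le|a(\lambda)+a(-\lambda)-2a(0)|+(a(-\lambda)-a(0))_+ .
\]

\emph{Step 2: expansion.} Let $\langle\!\langle\cdot\rangle\!\rangle$ denote the average over $|w-u|\le\delta$ and over the sign $\pm$. With $\Lambda$ defined by the same formula for arbitrary real thresholds,
\[
\bar F_{\Sigma+\epsilon\Gamma}=\E[W\mid\Gamma],\qquad
W=\big\langle\!\big\langle\Lambda\big((w\sqrt{1+2\epsilon k_i}\pm\sqrt\epsilon\,h_i)_{i\in I}\big)\big\rangle\!\big\rangle .
\]
On the event above, $w\sqrt{1+2\epsilon k_i}=w+\epsilon wk_i+\tilde O(\epsilon^2)$. Taylor's formula, first in the direction $k$ and then in the direction $h$, together with \eqref{eq:mass} and \eqref{eq:second}, gives
\[
W=\bar F_\Sigma+\epsilon\Big\langle\!\Big\langle w\sum_ik_if_i(\pm\sqrt\epsilon)\Big\rangle\!\Big\rangle
+\int_0^{\sqrt\epsilon}(\sqrt\epsilon-\lambda)\big\langle\!\big\langle\partial_h^2\Lambda(w\one\pm\lambda h)\big\rangle\!\big\rangle\,\dd\lambda+\tilde O(\epsilon^2).
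\]
By \eqref{eq:hess}, $\partial_h^2\Lambda(w\one+\lambda h)=\sum_a\nu_aa(\lambda)-\lambda\sum_ih_i^3f_i(\lambda)$, with coefficients $\nu_a=\tilde O(1)$ that do not depend on $\lambda$. We use \eqref{eq:tv1} for the last sum, and \eqref{eq:tv2} for the other terms. This yields
\[
W=\bar F_\Sigma+\epsilon P+\tilde O\Big(\frac{\epsilon^2}{\theta\delta}\Big),\qquad
P=\Big\langle\!\Big\langle w\sum_ik_if_i(0)+\tfrac12\partial_h^2\Lambda(w\one)\Big\rangle\!\Big\rangle .
\]
Always $0\le W\le1$, and $\|P\|_4\lesssim1$ by \eqref{eq:hess}, \eqref{eq:mass} and (T5). Hence the exceptional event contributes $\tilde O(N^{-5})$ in $L^2$, and the expansion holds in $L^2$. Finally, $\E[P\mid\Gamma]=\dd\bar F_\Sigma(\Gamma)$ by \eqref{eq:dF}.
\end{proof}

\begin{proposition}\label{prop:linear}
Under the assumptions of this subsection,
\[
\Big\|F_{\hat\Sigma}(u)-F(u)-\frac1N\sum_{n=1}^N\dd\bar F_K(\psi_n\psi_n^T-K)\Big\|_2\lesssim N^{-11/20}.
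\]
\end{proposition}

\begin{proof}
We first compare derivatives. Let $\Sigma$ and $\Gamma$ be as in Lemma \ref{lem:step}, and take $\epsilon=N^{-9/20}$. The matrix $\Sigma+\epsilon\Gamma$ is $\eta$-close to $K+\epsilon\Gamma$, which with high probability is $\tilde O(\epsilon)$-close to $K$. By Lemma \ref{lem:lip}, both $\|\bar F_{\Sigma+\epsilon\Gamma}-\bar F_{K+\epsilon\Gamma}\|_2$ and $|\bar F_\Sigma-\bar F_K|$ are $\tilde O(N^{-1/2})$. Lemma \ref{lem:step}, applied at $\Sigma$ and at $K$, now gives
\begin{equation}\label{eq:deriv}
\|\dd\bar F_\Sigma(\Gamma)-\dd\bar F_K(\Gamma)\|_2\lesssim\frac{\epsilon}{\theta\delta}+\frac{N^{-1/2}}\epsilon=2N^{-1/20}.
\end{equation}

Next we add the observations one at a time. Let $m=N-\lceil\theta N\rceil$ and
\[
\Sigma_n=K+\frac1N\sum_{j\le n}(\psi_j\psi_j^T-K),\qquad\Sigma_n^-=\Sigma_{n-1}-K/N .
\]
Then $\Sigma_n=\Sigma_n^-+\psi_n\psi_n^T/N$, and $\Sigma_n\succeq\Sigma_n^-\succeq\theta K$ for $n\le m$. Apply \eqref{eq:poly} to the entries of these matrices in a $K$-orthonormal basis of each coordinate plane. With high probability, $\Sigma_m$ and all $\Sigma_n^-$, $n\le m$, are admissible, and $\Sigma_N$ is $\tilde O(\sqrt{\theta/N})$-close to $\Sigma_m$. By Lemma \ref{lem:resid} in the appendix, so is $\hat\Sigma$. Lemma \ref{lem:lip} and \eqref{eq:smooth} show that
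\[
\big\|F_{\hat\Sigma}(u)-F(u)-(\bar F_{\Sigma_m}-\bar F_K)\big\|_2\lesssim\sqrt{\theta/N}+\delta^2\lesssim N^{-11/20}.
\]

Let $1_n$ be the indicator that $\Sigma_n^-$ is admissible. It depends only on $\psi_1,\dots,\psi_{n-1}$. Conditionally on these, apply Lemma \ref{lem:step} at $\Sigma_n^-$ with $\epsilon=1/N$, once for each choice of $\Gamma$. Subtracting and summing over $n$ gives
\[
\Big\|\bar F_{\Sigma_m}-\bar F_K-\frac1N\sum_{n\le m}1_n\,\dd\bar F_{\Sigma_n^-}(\psi_n\psi_n^T-K)\Big\|_2\lesssim\frac1{N\theta\delta}=N^{-3/5}.
\]
The variables $1_n(\dd\bar F_{\Sigma_n^-}-\dd\bar F_K)(\psi_n\psi_n^T-K)$ are martingale differences. So by \eqref{eq:deriv}, replacing $\dd\bar F_{\Sigma_n^-}$ by $\dd\bar F_K$ costs $\tilde O(N^{-1/2-1/20})$. By Proposition \ref{prop:variance}, removing the indicators and adding the terms with $n>m$ costs $\tilde O(\sqrt{\theta/N})$.
\end{proof}

\subsection{Critical Values for Simultaneous Confidence Bands}\label{sec:scb}

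We can now state the upper bound. The correlation $\rho$ is again arbitrary.

\begin{theorem}\label{thm:upper}
There is $C$, depending only on $r$ and $\alpha$, such that for all $p\ge2$ and $N>r$ the bootstrap critical value \eqref{eq:boot} satisfies
\[
\mathcal R_{N,p}(\hat q^*)\le C\,\frac{(\log p)^{\beta_r}}{\sqrt N}+C\,\frac{(\log pN)^C}{N^{11/20}} .
\]
\end{theorem}

\begin{proof}
Call the right side $b$. We may assume $N\ge\ell^{C_2}$, since otherwise $b\ge1$ for large $C$. For nonsingular $\rho$, Propositions \ref{prop:variance} and \ref{prop:linear} give
\begin{equation}\label{eq:L2}
\|F_{\hat\Sigma}(u)-F(u)\|_2\le b\qquad\text{whenever }|F(u)-(1-\alpha)|<\alpha_0 .
\end{equation}
For singular $\rho$, add independent Gaussian white noise to $X$ and let its variance tend to zero. Then $K$ converges and $\hat\Sigma$ converges almost surely, so \eqref{eq:L2} persists.

For $0<x<\alpha_0$ let $u_\pm=F^{-1}(1-\alpha\pm x)$. If $|F(\hat q^*)-(1-\alpha)|>x$, then $|F_{\hat\Sigma}-F|\ge x$ at $u_+$ or at $u_-$. By \eqref{eq:L2} this has probability at most $2b^2/x^2$. By monotonicity, $\Prb(|F(\hat q^*)-(1-\alpha)|>x)\le\min\{1,Cb^2/x^2\}$ for all $x\in(0,1)$. Integrating over $x$ gives the bound $Cb$.
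\end{proof}

\begin{corollary}
There are $c,C,C_0,p_0>0$, depending only on $r$ and $\alpha$, such that for $p\ge p_0$ and $N\ge(\log p)^{C_0}$,
\[
c\,\frac{(\log p)^{\beta_r}}{\sqrt N}\le\inf_{\hat q}\mathcal R_{N,p}(\hat q)\le\mathcal R_{N,p}(\hat q^*)\le C\,\frac{(\log p)^{\beta_r}}{\sqrt N}.
\]
\end{corollary}

\begin{proof}
For large $C_0$ the second term in Theorem \ref{thm:upper} is at most $CN^{-1/2}$. Combine this with Theorem \ref{thm:lower}.
\end{proof}

\section{Discussion}\label{sec:disc}

For Gaussian data and sample sizes above a power of $\log p$, the worst-case accuracy of the delta residual bootstrap can be improved by at most a constant factor. This holds even against estimators that exploit Gaussianity, which the bootstrap does not. The exponent of $\log p$ grows with the order of the statistic for every method. In the lower bound the cause is a weak common factor, which adds almost no noise to the limit process but changes its roughness. Since the upper bound places no condition on $\rho$, it covers the nearly singular matrices that arise when smooth curves are observed on fine grids.

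The results concern the critical value of the limit process. The finite-sample coverage of an SCB also depends on the non-normality of the statistic and on the estimated standard error, and we make no claim about these effects. We have not optimized $C_0$, and we do not know whether any estimator is uniformly consistent in the whole range $\log p=o(N^{r/(2r-2)})$ left open by Theorem \ref{thm:lower}. For Cohen's $d$ we have proved only the lower bound.

\appendix
\section{Auxiliary Lemmas}\label{app}

We use the following known results.
\begin{enumerate}
\item[(T1)] (Ehrhard \cite{Ehrhard}.) For convex sets $B_0,B_1$, the function $\lambda\mapsto\Phi^{-1}\big(\Prb(g\in(1-\lambda)B_0+\lambda B_1)\big)$ is concave on $[0,1]$.
\item[(T2)] If $\chi$ is $m$-Lipschitz, then $\Prb(\chi(g)-\E\chi(g)\ge x)\le e^{-x^2/(2m^2)}$ for $x\ge0$. Moreover, by Talagrand's $L^1$--$L^2$ inequality (see \cite{Chatterjee}),
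\[
\var\chi(g)\le C\sum_i\frac{\|\partial_i\chi\|_2^2}{1+\log(\|\partial_i\chi\|_2/\|\partial_i\chi\|_1)} .
\]
\item[(T3)] Let $V$ be a centered Gaussian vector. If $U$ is centered Gaussian and $\|U_i-U_j\|_2\le\|V_i-V_j\|_2$ for all $i,j$, then $\E\max U\le\E\max V$ (Sudakov--Fernique). If $U$ is any random vector with $\Prb(|U_i-U_j|\ge x)\le2\exp(-x^2/(2\|V_i-V_j\|_2^2))$ for all $i,j$ and $x>0$, then $\E\max_{i,j}|U_i-U_j|\le C\,\E\max V$ \cite{Talagrand}. If $\Xi$ is a standard Gaussian matrix with $k$ rows and the $x_i$ are unit vectors, then $\E\max_i|\Xi x_i|\le\sqrt k+\E\max_i\ip g{x_i}$ \cite{Gordon}.
\item[(T4)] (Pr\'ekopa \cite{Prekopa}.) If $E$ is a convex subset of an affine subspace, then $v\mapsto\int_E\varphi(x+v)\,\dd x$ is log-concave.
\item[(T5)] (See \cite{NP}.) A polynomial $P$ of degree $d$ in Gaussian variables satisfies $\|P\|_q\le(q-1)^{d/2}\|P\|_2$ for $q\ge2$. Multiple Wiener integrals $\mathcal I_j$ of different orders are orthogonal, and $\|\mathcal I_j(x)\|_2^2\le j!\,|x|^2$. For a symmetric tensor $x$ of order $r$,
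\[
\mathcal I_r(x)^2=\sum_{j=0}^r(r-j)!\binom rj^2\mathcal I_{2j}\big((xx^T)_j\big),
\]
where $(xx^T)_j$ is the partial trace over $r-j$ factors. In the notation of Proposition \ref{prop:variance}, $\ip\Theta x=\mathcal I_r(x)/\sqrt{r!}$.
\end{enumerate}

It remains to show that estimating the moments in \eqref{eq:resid} has only a second-order effect.

\begin{lemma}\label{lem:resid}
In the setting of Section \ref{sec:lin}, with high probability $|a^T(\hat\Sigma-\Sigma_N)a|\lesssim N^{-1}a^TKa$ for all $a$ with at most two nonzero entries.
\end{lemma}

\begin{proof}
Let $a$ be supported on $\{s,t\}$, $s\neq t$, with $a^TKa=1$. Replacing $Z(t)$ by $-Z(t)$ multiplies both $\psi_n(t)$ and $\hat\psi_n(t)$ by $(-1)^r$. So we may assume $\rho(s,t)\ge0$. Put $d^2=1-\rho(s,t)\le1-K_{st}$. From
\[
2=(1+K_{st})(a_s+a_t)^2+(1-K_{st})(a_s-a_t)^2
\]
we get $|a_s+a_t|+d|a_s|\le C$. For $k\le r$ the variables
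\[
P_k=\cH_k(Z(t)),\qquad P_k'=\big(\cH_k(Z(s))-\cH_k(Z(t))\big)/d
\]
lie in the $k$-th Wiener chaos and have $L^2$-norm at most $C$. All bounds below hold with high probability, simultaneously for all pairs, by \eqref{eq:poly}.

We have $|\bar\cH(s)|+|\bar\cH(t)|\lesssim N^{-1/2}$ and $|\bar\cH(s)-\bar\cH(t)|\lesssim dN^{-1/2}$. Abbreviate $\pi_k^s=\pi_k(\bar\cH(s))$ and drop the index $n$. Then \eqref{eq:resid} gives
\[
a^T(\hat\psi-\psi)=\sum_{k<r}\Big[\big((a_s+a_t)\pi_k^t+a_s(\pi_k^s-\pi_k^t)\big)P_k+d\,a_s\pi_k^sP_k'\Big],
\]
and all coefficients are $\tilde O(N^{-1/2})$. The empirical second moments of $P_k$ and $P_k'$ are $\tilde O(1)$. For $k<r$ these variables are orthogonal to $\psi(s)$ and $\psi(t)$. Hence their empirical inner products with $a^T\psi$ are $\tilde O(N^{-1/2})$, uniformly in $a$, as is seen in an orthonormal basis of the span of $\psi(s)$ and $\psi(t)$. Expanding the empirical second moment of $a^T\hat\psi$ proves the claim.
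\end{proof}

\end{document}
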